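# Off-policy estimation over two convex classes: Minimax risk beyond the two-point bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax risk for estimating the mean of a regression function under a shifted covariate law. The regression function ranges over an arbitrary bounded, convex and symmetric class, and the importance ratio over an arbitrary convex class. The law of the labelled covariates is known, and the target law is known up to a bounded factor. No overlap, smoothness or entropy condition is imposed. The risk is the sum of two moduli of continuity. The first is the familiar two-point bound. The second is the largest trace of a prior cross-covariance between the two unknown functions, subject to a Hilbert–Schmidt constraint and a weak Poincaré inequality for the prior. For classes of type 2 the formula reduces to a convex program, and an explicit estimator attains it. Applications give the rates for continuous actions below the Donsker threshold, and for two functions that are sparse in different bases.

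## 1 Introduction

Many targets in causal inference and policy evaluation are integrals of a regression function against a covariate law other than the one under which outcomes were recorded. Two unknown functions enter such a problem: the regression function, and the importance ratio between the two laws. A basic question is how assumptions on these functions determine the attainable error.

Mou, Ding, Wainwright and Bartlett [MDWB23] proved a two-point lower bound for every convex and symmetric regression class, with no overlap condition. They showed that it is attained on balls of a reproducing kernel Hilbert space (RKHS). For larger classes it can be far from sharp, as the Hölder rates of Robins et al. [RTLV09] show. They therefore asked for the optimal risk as a joint function of the regression class, the policy class and the singularities of the importance ratio.

Even under strict overlap, answers to this question have been found one pair of classes at a time. The usual lower bound places independent signs on a common system of bumps or coordinates, and then computes a divergence between mixtures. A general pair of convex classes has no such system.

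This paper gives an answer for all such pairs when the law of the labelled covariates is known. Up to logarithmic factors, the minimax root mean-squared error is
$$
V_1+V_2,\qquad V_2=\sup\big\{|\operatorname{tr}C_\Pi| \;:\; \Pi \text{ is hidden},\ \|C_\Pi\|\le 1/n\big\}.
$$
Here $V_1$ is the two-point bound, and $C_\Pi$ is the cross-covariance of the two functions under a prior $\Pi$. The norm is the Hilbert–Schmidt norm, and "hidden" refers to a weak Poincaré inequality. The formula involves no likelihood, only the Hilbert-space geometry of the two classes and the functional.

### 1.1 An illustrative example

Suppose that both functions lie in a space of dimension $p$. Each has coefficients of $\ell^1$-norm at most $s/\sqrt n$ in some orthonormal basis, where $s\le n\le p\le s^2$. If the two bases coincide, the optimal error is about $\sqrt p/n$. If they are incoherent, it is about
$$
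\frac1{\sqrt n}+\frac1n\min\Big\{\sqrt p,\ \frac{s^{3/2}}{\sqrt p}\Big\}.
$$
For $s=n^{0.9}$ and $p=s^2$, the two rates are $n^{-0.1}$ and $n^{-1/2}$. The relative position of the classes therefore matters, and separate measures of their complexity cannot determine the risk.

### 1.2 Contributions

- Theorem 1 is a second-order information inequality. Every hidden prior gives a lower bound that depends only on its cross-covariance. Convexity removes all higher moments from the problem.
- Theorem 2 shows that this inequality, together with the two-point bound, is always sharp up to logarithms. Its proof shows that the data can split any prior into hidden components.
- Theorem 3 eliminates the prior from the formula for classes of type 2, and gives an explicit optimal estimator for them.

The assumption that the labelled design is known is a real restriction. The lower bounds remain valid without it, but we do not characterize the risk when that design is also unknown.

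**Notation.** The letter $c$ denotes a positive constant that may change between occurrences. It is universal except in the examples. We write $a\approx b$ for equality up to powers of $\log n$, and we assume $n\ge3$. Tensors carry the Hilbert–Schmidt norm.

### 1.3 Related work

**Linear and quadratic functionals.** For linear functionals on convex classes, the modulus of continuity determines the risk [DL91, Don94]. This principle underlies [HW21, MDWB23]. For quadratic functionals, sharp rates are known for smoothness classes [BR88], for $\ell^p$ and Besov bodies [CL05], and for sparse vectors [CCT17]. The best quadratic rule is studied by lifting to second moments in [DN90, JN20], and our quantity $\bar V_2$ below is of that kind. Quadratic rules can be suboptimal [CL05]. We know of no characterization for general convex classes.

**Doubly robust functionals.** The closest work is that of Robins et al. [RLTV08, RTLV09]. They found the Hölder rate and the second-order estimators that attain it when the labelled design is known. Other results concern approximate sparsity [BCNZ19] and structure-agnostic or hybrid models [BKW23, BKDB24, GYCF26, HS26]. Rough unknown designs cause additional effects [AL26, HL26].

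**Proof techniques.** The lower bound combines moment matching [LNS99] with an iterated Poincaré inequality, a device from higher-order concentration [AW15]. The decomposition of priors is inspired by pinning lemmas [Mon08, RT12, Eld20]. Those lemmas control covariances, whereas we must control all statistics at once. For this we use the information bottleneck [WW75, TPB99] and its link to maximal correlation [AG76]. We also adapt the hybrid argument that tensorizes the less-noisy order of channels [PW17].

## 2 Problem set-up and preview

### 2.1 Problem set-up and some examples

Let $P$ and $Q_0$ be known measures on a space $\mathbb U$, with masses that sum to one. We observe $n$ independent copies of $Z=(U,S,SY)$, where $S\in\{0,1\}$ and
$$
\mathbb P(S=1,\,U\in du)=P(du),\qquad \mathbb P(S=0,\,U\in du)=Q_g(du):=(1+g(u))\,Q_0(du).
$$
Given $U$ and $S=1$, the outcome $Y\in[-1,1]$ has mean $f(U)$. The parameter $\theta=(f,g)$ belongs to $\mathcal F\times\mathcal G$, where:

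- $\mathcal F$ is a convex and symmetric class of measurable functions with $|f|\le1/2$;
- $\mathcal G$ is a convex class of measurable functions with $|g|\le 1/2$ and $\int g\,dQ_0=0$.

The target and its minimax risk are
$$
\tau(\theta)=\int f\,dQ_g,\qquad \mathfrak R_n=\inf_{\hat\tau}\,\sup\,\big\{\mathbb E(\hat\tau-\tau(\theta))^2\big\}^{1/2}.
$$
The supremum is over $\theta$ and over the conditional law of the outcome. No relation between $Q_0$ and $P$ is assumed.

**Missing data and treatment effects.** Let $U\sim\xi$ have propensity score $\pi$. Then $P=\pi\xi$ and $Q_g=(1-\pi)\xi$. When outcomes are missing at random, their mean is $\mathbb E[SY]+\tau$. The importance ratio is $1/\pi-1=(1+g)\,dQ_0/dP$. Thus $\mathcal G$ is a convex model for the inverse propensity score, and $dQ_0/dP$ describes its singularities.

**Continuous actions.** Let $U$ be a state–action pair, and suppose that a deterministic policy is to be evaluated on a new population of states. Then $Q_0$ lives on the graph of the policy, and the importance ratio does not exist.

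### 2.2 Moving beyond the two-point bound

Write $\|f\|_P$ and $\|g\|_{Q_0}$ for the $L^2$-seminorms, and set $\|\theta\|^2=\|f\|_P^2+\|g\|_{Q_0}^2$. The *first-order modulus* at $\theta=(f,g)$ is
$$
V_1(\theta)=\sup_{\substack{f'\in\mathcal F\\ \|f'\|_P\le n^{-1/2}}}\int f'\,dQ_g\;+\sup_{\substack{g',g''\in\mathcal G\\ \|g'-g''\|_{Q_0}\le n^{-1/2}}}\int f\,(g'-g'')\,dQ_0 .
$$
Its two terms correspond to the two terms of the lower bound in [MDWB23]. The function $V_1(\cdot)$ is convex. We put $V_1=\sup_\theta V_1(\theta)$.

A *prior* is a probability measure on $\mathcal F\times\mathcal G$ that is concentrated on a finite-dimensional space of pairs. Identifying pairs at distance zero makes that space Euclidean. Polynomials $u$ and their derivatives $D^ju$ refer to this Euclidean space.

**Definition 1.** A prior is *$n$-hidden* if every polynomial $u$ satisfies
$$
\operatorname{var}u(\theta)\;\le\;\sum_{j\ge1}\frac{\mathbb E\|D^ju(\theta)\|^2}{j!\,n^j}. \tag{1}
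$$

Keeping only the term $j=1$ gives the Poincaré inequality with constant $1/n$. Hence every $n^{-1/2}$-Lipschitz image of a standard Gaussian vector is hidden. The full sum is the average variance of the unbiased estimator of $u(\theta)$ in white noise of level $n^{-1/2}$. Condition (1) thus says that no statistic varies more through the prior than through the noise.

The cross-covariance of a prior $\Pi$ is the kernel $C_\Pi(u,u')=\operatorname{cov}(f(u),g(u'))$. For any kernel $C$, let
$$
\operatorname{tr}C=\int C(u,u)\,Q_0(du),\qquad \|C\|^2=\iint C(u,u')^2\,P(du)\,Q_0(du').
$$
The *second-order modulus* is
$$
V_2=\sup\big\{|\operatorname{tr}C_\Pi|\;:\;\Pi\text{ is $n$-hidden},\ \|C_\Pi\|\le1/n\big\}. \tag{2}
$$

We add a second subscript to $V_1$ and $V_2$ when the sample size varies. Shrinking an $n$-hidden prior toward its mean by a factor $a\le1$ makes it $(n/a^2)$-hidden and multiplies $C_\Pi$ by $a^2$. Consequently, for every $n$-hidden $\Pi$ and every $m\le n$,
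$$
V_2\ge\frac{|\operatorname{tr}C_\Pi|}{1+n\|C_\Pi\|},\qquad V_{2,m}\le\frac nm V_{2,n},\qquad V_{1,m}(\theta)\le\sqrt{\frac nm}\,V_{1,n}(\theta), \tag{3}
$$
where the last inequality follows from convexity of the classes.

## 3 Main results and their consequences

### 3.1 Non-asymptotic lower bounds

**Theorem 1.** *We have $\mathfrak R_n\ge V_1/7$. Moreover, every $n$-hidden prior $\Pi$ satisfies*
$$
\mathfrak R_n\;\ge\;c\,\frac{|\operatorname{tr}C_\Pi|}{\log^{12}n+n\|C_\Pi\|}.
$$

See Section 4.2 for the proof.

The prior need not have independent coordinates, and $\tau$ need not concentrate under it. The dependence between $f$ and $g$ may even be easy to detect from third or fourth moments. The proof cancels those moments by taking convex combinations of independent draws.

### 3.2 Achieving the lower bounds

#### 3.2.1 General convex classes

**Theorem 2.** *There is an estimator such that, for every $\theta\in\mathcal F\times\mathcal G$ and every outcome law,*
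$$
\{\mathbb E(\hat\tau-\tau(\theta))^2\}^{1/2}\le c\,\big\{V_1(\theta)\log^2n+V_2\log^4n+n^{-2}\big\}.
$$

See Section 4.3 for the proof. The first term is evaluated at the true instance. Combining the two theorems gives the characterization.

**Corollary 1.** *For all classes $\mathcal F,\mathcal G$ and measures $P,Q_0$ as in Section 2.1,*
$$
\frac{V_1+V_2}{c\log^{12}n}\;\le\;\mathfrak R_n\;\le\;c\,(V_1+V_2)\log^4n+cn^{-2}.
$$

**Comparison with kernel classes.** Let $\mathcal F$ be the unit ball of an RKHS with Mercer eigenpairs $(\lambda_j,\phi_j)$ under $P$. Let $D=\sup_u\sum_j\lambda_j\phi_j^2(u)/(\lambda_j+1/n)$ be its effective dimension. The population ridge fit $f_n$ of $f\in\mathcal F$, with penalty $1/n$, satisfies $f-f_n\in\mathcal F$ and $\|f-f_n\|_P\le n^{-1/2}$. The map $f\mapsto f_n$ has a kernel of norm at most $\sqrt D$. Splitting $f=(f-f_n)+f_n$ in $\operatorname{tr}C_\Pi$ gives $V_2\le2V_1+\sqrt D/n$ for every $\mathcal G$. The last term has the form of the higher-order term in [MDWB23, Theorem 2].

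**Other functionals.** The proofs use only that the density is linear in $\theta$ and lies in $[1/2,3/2]$, that $f$ and $g$ perturb it in orthogonal directions, and that $\tau$ is bounded and affine in each argument. They therefore apply to $\int fg\,dP$ when both functions are observed through regression samples. Taking $\mathcal G=\mathcal F$ and polarizing then determines the risk for $\int f^2dP$ over every bounded symmetric convex class.

#### 3.2.2 An explicit procedure for classes of type 2

Dropping the condition (1) leads to the convex program
$$
\bar V_2=\sup\big\{\operatorname{tr}C:\ C\in\operatorname{conv}\{f\otimes g:f\in\mathcal F,g\in\mathcal G\},\ \|C\|\le1/n\big\}.
$$
Since $C_\Pi/2$ belongs to this convex hull, we always have $V_2\le2\bar V_2$.

We recall the duality behind minimax linear estimation. Let $\ell$ be a linear functional that is bounded on a symmetric convex set $\mathcal C$, and let $\omega=\sup\{\ell(x):x\in\mathcal C,\|x\|\le\epsilon\}$ for an $L^2$-seminorm. Then there is a *dual weight* $w$ with
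$$
\sup_{x\in\mathcal C}|\ell(x)-\langle w,x\rangle|+\epsilon\|w\|\le\omega. \tag{4}
$$
Indeed, the concave function $y\mapsto\sup\{\ell(x):x\in\mathcal C,\|x-y\|\le\epsilon\}$ is bounded near zero. Take a supergradient $w$ at zero, and evaluate the supergradient inequality at $y=x-\epsilon w/\|w\|$, or at $y=x$ if $w=0$.

Let $B\in L^2(P\otimes Q_0)$ be the dual weight for $\bar V_2$. We regard it also as an operator from $L^2(Q_0)$ to $L^2(P)$. Split the data into three folds of size $m=\lfloor n/3\rfloor$.

> **Stage I.** On the first fold, estimate $B^*f$ and $Bg$ by their unbiased sample averages. Choose $\hat f\in\mathcal F$ and $\hat g\in\mathcal G$ whose images are closest to these averages, to within $\|B\|/\sqrt n$. Let $w_1,w_2$ be the dual weights for the two suprema in $V_1(\hat f,\hat g)$.
>
> **Stage II.** On the second and third folds respectively, form
> $$\mathbb F=\frac1m\sum_iS_iY_i\delta_{U_i}-\hat fP,\qquad \mathbb G=\frac1m\sum_i(1-S_i)\delta_{U_i}-Q_{\hat g}.$$
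> Return $\hat\tau=\tau(\hat f,\hat g)+\int w_1\,d\mathbb F+\int w_2\,d\mathbb G+\iint B\,d\mathbb F\,d\mathbb G$.

A symmetric convex class with gauge $\|\cdot\|_{\mathcal F}$ has *type 2 with constant* $\kappa\ge1$ if
$$
\mathbb E\Big\|\sum_i\gamma_i\sqrt{p_i}f_i\Big\|_{\mathcal F}^2\le\kappa^2
$$
for all $f_1,\dots,f_k\in\mathcal F$ and all probability vectors $p$. Here the $\gamma_i$ are independent standard Gaussians. Hilbert balls have $\kappa=1$. An intersection of $k$ centred ellipsoids or slabs has $\kappa\le c\sqrt{\log 2k}$. This covers bounded Lipschitz functions for any metric on a finite set of polynomial size.

**Theorem 3.** *(a) For all $\mathcal F$ and $\mathcal G$, the procedure above has root mean-squared error at most $c(V_1+\bar V_2)$.*

*(b) If both classes are symmetric and have type 2 with constant $\kappa$, then*
$$
\bar V_2\le c\kappa^2(V_1+V_2+n^{-2})\log n .
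$$

See Section 4.4 for the proof. By Theorem 1, in case (b) the error of the procedure is at most $c\kappa^2(\mathfrak R_n+n^{-2})\log^{13}n$.

### 3.3 Consequences for some concrete examples

#### 3.3.1 Continuous actions at low smoothness

Let $P$ be uniform on $[0,1]^{d_x}\times[0,1]^{d_a}$. Let $Q_0$ be uniform on $[0,1]^{d_x}\times\{a_0\}$ for an interior action $a_0$. Both have mass $1/2$. Take $\mathcal F$ to be a Hölder ball of order $\beta>0$, and $\mathcal G$ a Hölder ball of order $\alpha>0$ of mean-zero functions of the state. The radii are fixed, and small enough for the bounds in Section 2.1.

**Corollary 2.** *In this setting,*
$$
\mathfrak R_n\approx n^{-\frac{\beta}{2\beta+d_a}}+n^{-\frac{2(\alpha+\beta)}{2(\alpha+\beta)+d_x+d_a}} .
$$

See Appendix A.1 for the proof. For $d_a=0$ this is the rate of [RTLV09]. The kernel analysis of continuous actions in [MDWB23] requires smoothness above $(d_x+d_a)/2$, and in that range the first term dominates.

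#### 3.3.2 Sparsity in two different bases

Let $P=Q_0$ be uniform on $p+1$ points. Let $(\phi_j)$ and $(\psi_j)$ be orthonormal bases of the mean-zero functions in $L^2(P)$, all bounded by $\Lambda$, where $1\le\Lambda\le c\log n$. Define
$$
\mathcal F=\Big\{f=\sum_jx_j\phi_j:\ \|x\|_1\le s/\sqrt n,\ |f|\le1/2\Big\},
$$
and define $\mathcal G$ in the same way from $(\psi_j)$. Let $\mathbf M=(\langle\phi_i,\psi_j\rangle)$, which is an orthogonal matrix. Call the bases *incoherent* if, for all $k$, every $k\times k$ submatrix of $\mathbf M$ has operator norm at most $\Lambda\sqrt{k/p}$. Two independent random bases meet these conditions with high probability.

**Corollary 3.** *Let $s\le n\le p\le s^2$ be integers. If the bases coincide, then $\mathfrak R_n\approx\sqrt p/n$. If they are incoherent, then*
$$
\mathfrak R_n\approx n^{-1/2}+n^{-1}\min\{\sqrt p,\ s^{3/2}/\sqrt p\}.
$$

See Appendix A.2 for the proof. In the prior used for the incoherent case, every coefficient of $g$ depends nonlinearly on the whole coefficient vector of $f$.

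This example also shows that condition (1) cannot be dropped in general. When $p\le s\sqrt n$, averaging the products $(\phi_j/2\Lambda)\otimes(\sqrt p\,\phi_j/2\Lambda n)$ over $j$ gives $\bar V_2\approx\sqrt p/n$. For incoherent bases with $s=n^{2/3}$ and $p=n^{7/6}$, this is $n^{-5/12}$, whereas $\mathfrak R_n\approx n^{-1/2}$.

## 4 Proofs

### 4.1 Mean functions and their derivatives

For Theorems 1 and 2 we may assume that $Y\in\{-1,1\}$. For the lower bound this is a submodel. For the upper bound, we round each outcome randomly to $\pm1$, preserving its mean.

Let $\lambda$ be the law of $Z$ when $f=g=0$. The law $P_\theta$ of $Z$ has $\lambda$-density $1+h_\theta$, where
$$
h_\theta(Z)=SYf(U)+(1-S)g(U),\qquad |h_\theta|\le\tfrac12,\qquad \|h_\theta\|_{L^2(\lambda)}=\|\theta\|.
$$
Inside polynomials we identify $\theta$ with $h_\theta$. Any prior then lives on a finite-dimensional space $E=E_f\oplus E_g\subset L^2(\lambda)$ of bounded mean-zero functions, and the sum is orthogonal. Condition (1) is unchanged by translation and by enlarging $E$. It extends to vector-valued polynomials by summing over coordinates.

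The next lemma records two classical facts. The first is a Bhattacharyya bound.

**Lemma 1.** *(a) Let $\psi$ be a square-integrable statistic of $n$ observations. Then $\mu(\theta)=\mathbb E_\theta\psi$ extends to a polynomial on $E$, and*
$$
\|D^j\mu(\theta)\|^2\le j!\,(2n)^j\operatorname{var}_\theta\psi\qquad(j\ge1).
$$
*(b) Every polynomial $u$ on $E$ has an unbiased estimator $\psi$, based on a sample of Poisson$(2n)$ size, with*
$$
\operatorname{var}_\theta\psi\le\sum_{j\ge1}\frac{\|D^ju(\theta)\|^2}{j!\,n^j}.
$$

*Proof.* (a) We may symmetrize $\psi$. Let $\psi_j$ be its Hoeffding kernels under $P_\theta$. Then $\operatorname{var}_\theta\psi=\sum_{j\ge1}\binom nj\|\psi_j\|^2_{L^2(P_\theta^j)}$, and
$$
\mu(\theta+v)=\sum_j\binom nj\int\psi_j\,v^{\otimes j}d\lambda^j .
$$
Thus $D^j\mu(\theta)$ is $j!\binom nj$ times the projection of $\psi_j$ onto $E^{\otimes j}$. The claim follows from $\lambda\le2P_\theta$ and $j!\binom nj\le n^j$.

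(b) For $v\in E$, the statistic $\psi_v=\prod_i(1+v(Z_i)/2n)$ has mean $u_v(\theta)=e^{\langle v,\theta\rangle}$. Moreover,
$$
\operatorname{cov}_\theta(\psi_v,\psi_{v'})=u_vu_{v'}\Big(e^{\int vv'dP_\theta/2n}-1\Big)=\sum_{j\ge1}\frac{\langle D^ju_v,D^ju_{v'}\rangle_{L^2(P_\theta^j)}}{j!\,(2n)^j}.
$$
Differentiating in $v$ and $v'$ at zero gives unbiased estimators of all polynomials, with the same covariance formula. Now use $P_\theta\le2\lambda$. ∎

### 4.2 Proof of Theorem 1

Fix $r>\mathfrak R_n$ and an estimator with root mean-squared error at most $r$. Its mean function $\mu$ satisfies, on $\mathcal F\times\mathcal G$,
$$
|\mu-\tau|\le r,\qquad \|D^j\mu\|^2\le j!\,(2n)^jr^2. \tag{5}
$$
If $\|\theta-\theta'\|\le n^{-1/2}$, then (5) gives $|\tau(\theta)-\tau(\theta')|\le(2+\sqrt2)r$. Each supremum in $V_1$ ranges over such differences, so $V_1\le7r$.

Now let $\Pi$ be hidden. Denote its mean by $\bar\theta=(\bar f,\bar g)$, and write $\tilde\theta=(\tilde f,\tilde g)=\theta-\bar\theta$ and $C=C_\Pi$.

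**Step 1: a family of mixtures.** Set
$$
K=\lceil\log n\rceil,\qquad J=8K^2,\qquad M=J^2,\qquad \delta=1/(JM).
$$
Divide the square $[0,1/M]^2$ into $M$ cells of side $\delta$, with centres $(s_l,t^0_l)$. Let $\tilde\theta^1,\dots,\tilde\theta^M$ be independent copies of $\tilde\theta$. For $t\in\mathbb R^M$ with $\|t-t^0\|_2\le\delta/2$, define
$$
\theta_t=\Big(\bar f+\sum_lt_l\tilde f^l,\ \ \bar g+\sum_ls_l\tilde g^l\Big).
$$
Each point $(s_l,t_l)$ stays in its cell. Both sets of coefficients are therefore non-negative with sum at most one, so $\theta_t\in\mathcal F\times\mathcal G$.

The polynomial $e(t)=\mathbb E[\mu(\theta_t)-\tau(\theta_t)]$ is bounded by $r$ on this ball. Hence $e(t)+12r\|t-t^0\|_2^2/\delta^2$ attains its minimum in the interior. From now on $t$ is such a minimizer, so that
$$
\max_l|\partial_le(t)|\le12r/\delta. \tag{6}
$$

**Step 2: a direction that changes only one moment.** Let $q$ be a bivariate polynomial of degree at most $K$ in each variable, and let $\|q\|_\infty$ be its maximum modulus on the square. By Markov's polynomial inequality, both partial derivatives are at most $2K^2M\|q\|_\infty$ there. So $q$ oscillates by at most $\|q\|_\infty/2$ on each cell. It follows that
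$$
\|q\|_\infty\le2\max_l|q(s_l,t_l)|,\qquad |\partial_1q(0,0)|\le4K^2M\max_l|q(s_l,t_l)|.
$$
By the Hahn–Banach theorem, there is $b\in\mathbb R^M$ with $\|b\|_1\le4K^2M$ and
$$
\sum_lb_l\,s_l^i\,t_l^j=\mathbf 1\{(i,j)=(1,0)\}\qquad(0\le i,j\le K). \tag{7}
$$

We differentiate $e$ in the direction $b$. Independence gives $\mathbb E\tau(\theta_t)=\tau(\bar\theta)+(\sum_ls_lt_l)\operatorname{tr}C$. By (7), the derivative of this term is $\operatorname{tr}C$.

For the other term, let $\theta^{-l}$ be $\theta_t$ with the $l$-th summands omitted. Define a polynomial $v:E\to E_f$ by
$$
v(x_f,x_g)=\sum_lb_l\,\mathbb E\,D_f\mu\big(\theta^{-l}+(t_lx_f,\,s_lx_g)\big).
$$
Then
$$
\sum_lb_l\,\partial_le(t)=\mathbb E\langle v(\tilde\theta),\tilde f\rangle-\operatorname{tr}C. \tag{8}
$$

**Step 3: $v$ is nearly linear under the prior.** When $x$ is an independent copy of $\tilde\theta$, the argument of $D_f\mu$ has the law of $\theta_t$ for every $l$. Therefore
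$$
\mathbb E\,D_g^iD_f^jv(\tilde\theta)=\Big(\sum_lb_ls_l^it_l^j\Big)\,\mathbb E\,D_g^iD_f^{j+1}\mu(\theta_t).
$$
Put $A=\mathbb E\,D_gD_f\mu(\theta_t)$ and $\rho(x)=v(x)-Ax_g$. By (7), $\mathbb E\,D^k\rho(\tilde\theta)=0$ for $0\le k\le K$.

Let $a_k=n^{-k}\,\mathbb E\|D^k\rho(\tilde\theta)\|^2$. Applying (1) to $D^k\rho$ gives
$$
a_k\le\sum_{i\ge1}\frac{a_{k+i}}{i!}\qquad(0\le k\le K).
$$
Starting from $a_0$, substitute this inequality repeatedly until every index exceeds $K$. The resulting coefficient of $a_k$ is a sum of terms $1/(i_1!\,i_2!\cdots)$ over distinct compositions of $k$ with at most $K+1$ parts. By the multinomial theorem, it is at most $(K+1)^k/k!$.

For $k\ge2$, the chain rule and (5) give
$$
n^ka_k\le\|b\|_1^2\,M^{-2k}\,(k+1)!\,(2n)^{k+1}r^2 .
$$
Combining the two bounds yields
$$
a_0\le2n\|b\|_1^2r^2\sum_{k>K}(k+1)\Big(\frac{2(K+1)}{M^2}\Big)^k\le\|b\|_1^2r^2 .
$$
The last step uses $2(K+1)/M^2\le2^{-10}$ and $K\ge\log n$.

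**Step 4: conclusion.** By (5), $\|A\|\le3nr$. Since $\|\tilde f\|_P\le1$, we obtain
$$
|\mathbb E\langle v(\tilde\theta),\tilde f\rangle|\le\|A\|\,\|C\|+\sqrt{a_0}\le3nr\|C\|+\|b\|_1r .
$$
Together with (6) and (8), this gives
$$
|\operatorname{tr}C|\le r\big\{3n\|C\|+\|b\|_1(1+12/\delta)\big\}.
$$
Both $\|b\|_1$ and $1/\delta$ are at most $cK^6$, which completes the proof. ∎

### 4.3 Proof of Theorem 2

#### 4.3.1 Auxiliary results

**Lemma 2.** *Let $\theta$ have a finitely supported prior, and let $n,L\ge1$ be integers. There are finite-valued variables $W$ and $W'$, each jointly distributed with $\theta$, such that:*

1. *$W$ is a randomized function of at most $cnL^3$ observations;*
2. *every conditional law of $\theta$ given $W'$ is $n$-hidden;*
3. *$W$ and $W'$ have the same law, and the laws of $(\theta,W)$ and $(\theta,W')$ are within $12\sqrt{n2^{-L}}$ in total variation.*

**Lemma 3.** *Every finitely supported $n$-hidden prior with mean $\bar\theta$ satisfies*
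$$
\mathbb E|\tau(\theta)-\mathbb E\tau(\theta)|\le4V_1(\bar\theta)+18V_2 .
$$

#### 4.3.2 Main argument

Let $L=\lceil5\log_2n\rceil$ and $k=\lceil32\log n\rceil$. Choose an integer $m$ of order $n/\log^4n$ such that $k$ runs of Lemma 2, at level $m$, use at most $n$ observations. If no such $m\ge1$ exists, then $n$ is bounded and the theorem is trivial.

Given a finitely supported prior, estimate $\tau$ by evaluating $w\mapsto\mathbb E[\tau\mid W'=w]$ at $W$. We use Lemmas 2 and 3, the bound $|\tau|\le1/2$, and Jensen's inequality for the convex function $V_1(\cdot)$. They show that the Bayes absolute error is at most $\mathbb ER(\theta)$, where
$$
R(\theta)=4V_{1,m}(\theta)+18V_{2,m}+12n^{-2}.
$$
Averaging out the randomization does not increase this error.

The estimators with values in $[-1/2,1/2]$ form a convex and weakly compact subset of $L^2$ under the product of copies of $\lambda$. Each absolute risk is convex and weakly lower semicontinuous on this set. By Sion's minimax theorem, any finite set of parameters admits an estimator with $\mathbb E_\theta|\hat\tau-\tau|\le R(\theta)$ on that set. By compactness, a single estimator satisfies this bound for all $\theta$.

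Take the median of $k$ independent copies of it. By the Markov and Hoeffding inequalities, its error exceeds $4R(\theta)$ with probability at most $e^{-k/8}\le n^{-4}$. Its root mean-squared error is thus at most $4R(\theta)+n^{-2}$. The theorem follows from (3). ∎

#### 4.3.3 Proof of Lemma 3

Let $\nu$ be the prior, and use the notation of Section 4.2. With $q=\int\tilde f\tilde g\,dQ_0$, we have
$$
\tau-\mathbb E\tau=\int\tilde f\,dQ_{\bar g}+\int\bar f\tilde g\,dQ_0+(q-\mathbb Eq). \tag{9}
$$
Let $X$ be any one of these three centred terms, and put $\sigma=\frac14(\operatorname{sign}X-\mathbb E\operatorname{sign}X)$. Then $\mathbb E\sigma=0$, $|\sigma|\le1/2$ and $\mathbb E|X|=4\,\mathbb E[\sigma X]$. Define the priors $\nu^\pm=(1\pm\sigma)\nu$. Their means are $\bar\theta\pm\mathbb E[\sigma\tilde\theta]$.

Condition (1) for linear functions says that the covariance of $\theta$ is at most $I/n$. Hence $\|\mathbb E[\sigma\tilde\theta]\|\le n^{-1/2}$. Moreover $\mathbb E[\sigma\tilde f]\in\mathcal F$ by symmetry, and $\mathbb E[\sigma\tilde g]$ is a difference of two members of $\mathcal G$. So the first two terms in (9) contribute at most $4V_1(\bar\theta)$.

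For the third term, let $C_\sigma=\mathbb E[\sigma\,\tilde f\otimes\tilde g]$, so that $\mathbb E|X|=4\operatorname{tr}C_\sigma$. For any tensor $H$, the polynomial $u=\langle H,\tilde f\otimes\tilde g\rangle$ satisfies $\mathbb E\|Du\|^2\le2\|H\|^2/n$ and $\|D^2u\|^2=2\|H\|^2$. By (1), $\operatorname{var}u\le3\|H\|^2/n^2$. Since $\langle H,C_\sigma\rangle=\mathbb E[\sigma u]$, it follows that $\|C_\sigma\|\le1/n$.

Draw $(f^\pm,g^\pm)\sim\nu^\pm$ independently. Let $\Pi$ be the law of
$$
\Big(\frac{f^+-f^-}3,\ \frac{\bar g+g^++g^-}3\Big)\in\mathcal F\times\mathcal G .
$$
We have $C_{\nu^\pm}=C_\nu\pm C_\sigma-\mathbb E[\sigma\tilde f]\otimes\mathbb E[\sigma\tilde g]$, and so $C_\Pi=\frac29C_\sigma$.

It remains to check that $\Pi$ is hidden. The densities of $\nu^\pm$ with respect to $\nu$ lie in $[1/2,3/2]$, so both satisfy (1) with an extra factor 3. The Efron–Stein inequality then gives
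$$
\operatorname{var}_\Pi u\le2\cdot3\sum_{j\ge1}9^{-j}\,\frac{\mathbb E_\Pi\|D^ju\|^2}{j!\,n^j}.
$$
Thus $\Pi$ is hidden, and $\mathbb E|X|=18\operatorname{tr}C_\Pi\le18V_2$. ∎

#### 4.3.4 Proof of Lemma 2

Let $N=16n$. To *$p$-thin* a block of $N$ observations is to keep each one independently with probability $p$, recording which were kept. For a finite-valued $T$ jointly distributed with $\theta$, let $I_p(T)$ be the mutual information between $T$ and a $p$-thinned fresh block. Here "fresh" means independent of everything else given $\theta$.

**Step 1: exchanging used data for fresh data.** Let a finite-valued $W$ be jointly distributed with $\theta$ and a block $Z_{1:N}$. Let $0<\epsilon\le1$ and $p'=(1+6\epsilon)p\le1$. We claim that
$$
I(W;\,p\text{-thinned }Z_{1:N})\le I_{p'}(W)+(1+1/\epsilon)\,I(W;Z_{1:N}\mid\theta). \tag{10}
$$

First consider laws $P_1,P_2$ with $\lambda$-densities in $[1/2,3/2]$, and put $\ell=\log(dP_1/dP_2)$. Since $|\ell|\le\log3$,
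$$
\mathrm{KL}(P_1\|P_2)=\mathbb E_1[e^{-\ell}-1+\ell]\ge\tfrac16\mathbb E_1\ell^2,\qquad \log\mathbb E_1e^{\epsilon\ell}\le\epsilon\,\mathbb E_1\ell+\epsilon^2\,\mathbb E_1\ell^2 .
$$
For any law $P_3$ we have $\mathrm{KL}(P_3\|P_2)=\mathrm{KL}(P_3\|P_1)+\mathbb E_3\ell$. Applying the Donsker–Varadhan inequality to $\epsilon\ell$ therefore gives
$$
\mathrm{KL}(P_3\|P_2)\le(1+1/\epsilon)\,\mathrm{KL}(P_3\|P_1)+(1+6\epsilon)\,\mathrm{KL}(P_1\|P_2). \tag{11}
$$

Let $Z'_{1:N}$ be fresh. Let $H_i$ consist of the $p$-thinned $Z_1,\dots,Z_{i-1}$ and the $p'$-thinned $Z'_{i+1},\dots,Z'_N$. Replacing one observation at a time shows that
$$
I(W;\,p\text{-thinned }Z_{1:N})-I_{p'}(W)=\sum_i\big\{p\,I(W;Z_i\mid H_i)-p'\,I(W;Z_i'\mid H_i)\big\}.
$$
Let $P_3$ and $P_1$ be the conditional laws of $Z_i$ and $Z_i'$ given $(W,H_i)$. Let $P_2$ be their common conditional law given $H_i$. Both $P_1$ and $P_2$ are mixtures of the laws $P_\theta$, so (11) applies. It bounds the $i$-th summand by $(1+1/\epsilon)\,\mathbb E\,\mathrm{KL}(P_3\|P_1)$. By convexity of the divergence and data processing,
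$$
\mathbb E\,\mathrm{KL}(P_3\|P_1)\le I(Z_i;W,H_i\mid\theta)\le I(Z_i;W\mid\theta,Z_1,\dots,Z_{i-1}).
$$
Summing over $i$ proves (10).

**Step 2: a potential.** For a prior $\nu$ on the given finite support, define
$$
\Psi_{p,\eta}(\nu)=\max_T\,\{I_p(T)-\eta\,I(T;\theta)\}.
$$
Write $\nu_T$ for the conditional law of $\theta$ given $T$. The objective equals $\mathbb E\varphi(\nu_T)-\varphi(\nu)$, where $\varphi(\nu)$ is the divergence of the thinned block from its law under $\lambda$, plus $\eta$ times the entropy of $\nu$.

The function $\varphi$ is continuous on the simplex. Hence $\Psi_{p,\eta}+\varphi$ is its concave envelope, and by Carathéodory's theorem the maximum is attained by a finite-valued $T$. Concavity of the envelope gives, for every $W$,
$$
\mathbb E\,\Psi_{p,\eta}(\nu_W)\le\Psi_{p,\eta}(\nu)-\{I_p(W)-\eta\,I(W;\theta)\}. \tag{12}
$$

For $0\le k\le L$, put
$$
p_k=\tfrac12\big(1+\tfrac1{2L}\big)^k<1,\qquad \eta_k=\tfrac1{16}\big(1-\tfrac kL\big),\qquad \Psi_k=\Psi_{p_k,\eta_k}.
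$$
Then $0\le\Psi_0\le\dots\le\Psi_L\le I(\theta;Z_{1:N})\le N$.

**Step 3: halving the potential.** Let $q=208L^2$. We claim that for each $\nu$ and each $k\ge1$, some randomized function $W$ of $q$ blocks satisfies
$$
\mathbb E\,\Psi_{k-1}(\nu_W)\le\tfrac12\Psi_k(\nu). \tag{13}
$$
If $\Psi_{k-1}(\nu)\le\frac12\Psi_k(\nu)$, take $W$ constant.

Otherwise, let $T$ attain $\Psi_{k-1}(\nu)$, and let $\mathbf Z$ denote the $q$ blocks. Draw $W$ from the conditional law of $T$ given $\mathbf Z$. Then $(W,\mathbf Z)$ has the law of $(T,\mathbf Z)$, and
$$
I(W;\theta)+I(W;\mathbf Z\mid\theta)=I(W;\mathbf Z)=I(T;\mathbf Z)\le I(T;\theta).
$$
The blocks are independent given $\theta$. So one of them has conditional mutual information with $W$ at most $I(T;\theta)/q$. Apply (10) to that block with $p=p_{k-1}$ and $\epsilon=1/(12L)$. Its left side equals $I_{p_{k-1}}(T)$, and we get
$$
I_{p_{k-1}}(T)\le I_{p_k}(W)+\frac{I(T;\theta)}{16L}.
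$$
Since $I(W;\theta)\le I(T;\theta)$, this implies
$$
I_{p_k}(W)-\eta_kI(W;\theta)\ge\Psi_{k-1}(\nu)>\tfrac12\Psi_k(\nu).
$$
Now (12) and $\Psi_{k-1}\le\Psi_k$ give (13).

Apply (13) for $k=L,\dots,1$, each time with fresh blocks and the current conditional prior. Let $W_0$ be the list of outputs. It uses $LqN\le cnL^3$ observations, and $\mathbb E\Psi_0(\nu_{W_0})\le N2^{-L}$.

**Step 4: a last refinement.** Given $W_0$, let $T$ attain $\Psi_{1/2,\,1/8}(\nu_{W_0})$. Its objective value is non-negative. Using the same $T$ as a candidate in $\Psi_0=\Psi_{1/2,\,1/16}$ therefore gives
$$
I(T;\theta\mid W_0)\le16N2^{-L}.
$$
Set $W'=(W_0,T)$ and $W=(W_0,\tilde T)$, where $\tilde T$ is drawn from the law of $T$ given $W_0$ alone. Property 1 holds by construction, and property 3 follows from Pinsker's inequality.

By (12), every conditional prior $\nu'$ given $W'$ has $\Psi_{1/2,\,1/8}(\nu')=0$. That is, under $\nu'$ we have $I_{1/2}(T')\le\frac18I(T';\theta)$ for all $T'$. A half-thinned block has at least $8n$ observations with probability at least $1/2$. Hence $I(T';Z_{1:8n})\le\frac14I(T';\theta)$ for a fresh sample. A fresh sample $\mathcal D$ of Poisson$(2n)$ size has more than $8n$ observations with probability at most $1/4$. Therefore
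$$
I(T';\mathcal D)\le\tfrac12I(T';\theta)\qquad\text{for all }T'.
$$

Let $u$ be a polynomial, centred under $\nu'$. Take $T'=\pm1$ with conditional probabilities $(1\pm\varepsilon u(\theta))/2$, and let $\varepsilon\to0$. The last display becomes $\mathbb E\,(\mathbb E[u\mid\mathcal D])^2\le\frac12\mathbb Eu^2$.

Let $\psi$ be the unbiased estimator of $u$ from Lemma 1(b). Then
$$
\mathbb Eu^2=\mathbb E\big[\psi\,\mathbb E[u\mid\mathcal D]\big]\le\big(\tfrac12\,\mathbb Eu^2\;\mathbb E\psi^2\big)^{1/2}.
$$
Hence $2\,\mathbb Eu^2\le\mathbb E\psi^2=\mathbb Eu^2+\mathbb E\operatorname{var}_\theta\psi$. The variance bound in Lemma 1(b) now gives (1), which is property 2. ∎

### 4.4 Proof of Theorem 3

#### 4.4.1 Proof of part (a)

The sample averages in Stage I have mean-squared error at most $c\|B\|^2/n$. The true functions are candidates in the minimization, so the triangle inequality gives
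$$
\mathbb E\big[\|B^*(f-\hat f)\|^2+\|B(g-\hat g)\|^2\big]\le c\|B\|^2/n. \tag{14}
$$

Condition on the first fold. The measures $\mathbb F$ and $\mathbb G$ are independent, with means $(f-\hat f)P$ and $(g-\hat g)Q_0$. We also have
$$
\tau(f,g)-\tau(\hat f,\hat g)=\int(f-\hat f)\,dQ_{\hat g}+\int\hat f(g-\hat g)\,dQ_0+\int(f-\hat f)(g-\hat g)\,dQ_0 .
$$
Applying (4) to each term bounds the conditional bias by $2V_1+4\bar V_2$. The conditional variance is at most
$$
\frac cn\Big\{\|w_1\|^2+\|w_2\|^2+\|B^*(f-\hat f)\|^2+\|B(g-\hat g)\|^2+\frac{\|B\|^2}n\Big\}.
$$
By (4), $\|w_1\|+\|w_2\|\le\sqrt nV_1$ and $\|B\|\le n\bar V_2$. Taking expectations and using (14) proves the claim. ∎

#### 4.4.2 Priors built from Gaussian vectors

**Lemma 4.** *Let $\gamma$ be a standard Gaussian vector, and let $\Phi$ be a continuous map into a finite-dimensional space of pairs of bounded functions. Suppose that on a Borel set $\mathcal E$, the map $\Phi$ is $n^{-1/2}$-Lipschitz and takes values in $\mathcal F\times\mathcal G$. Suppose also that*
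$$
\mathbb E\big[(1+\|\Phi(\gamma)\|_\infty^2)\,\mathbf 1\{\gamma\notin\mathcal E\}\big]\le n^{-2}.
$$
*Then the cross-covariance $C$ of $\Phi(\gamma)$ satisfies $|\operatorname{tr}C|/(1+n\|C\|)\le c(V_2+n^{-2})$.*

*Proof.* By inner regularity we may take $\mathcal E$ compact, at the cost of doubling $n^{-2}$. Then $\mathcal K=\operatorname{conv}\Phi(\mathcal E)$ is a compact convex subset of $\mathcal F\times\mathcal G$.

Work in the Euclidean quotient space. Extend $\Phi|_{\mathcal E}$ by Kirszbraun's theorem, and project onto the image of $\mathcal K$. Lift the result measurably to $\mathcal K$, keeping $\Phi$ itself on $\mathcal E$. The new map is $n^{-1/2}$-Lipschitz everywhere, so its law is hidden by the Gaussian Poincaré inequality. Its cross-covariance differs from $C$ by at most $cn^{-2}$ pointwise. Now apply (3). ∎

#### 4.4.3 Proof of part (b)

Both classes are symmetric, so the definition of $V_1$ gives, for $f$ and $g$ in their spans,
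$$
\Big|\int fg\,dQ_0\Big|\le V_1\min\Big\{\|f\|_{\mathcal F}\big(\|g\|_{\mathcal G}\vee\sqrt n\|g\|_{Q_0}\big),\ \|g\|_{\mathcal G}\big(\|f\|_{\mathcal F}\vee\sqrt n\|f\|_P\big)\Big\}. \tag{15}
$$

Let $C=\sum_ip_i\,f_i\otimes g_i$ be feasible for $\bar V_2$. Define $\mathsf Fx=\sum_i\sqrt{p_i}\,x_if_i$ and $\mathsf Gx=\sum_i\sqrt{p_i}\,x_ig_i$. Let $\Gamma_f$ and $\Gamma_g$ be the Gram matrices of these maps in $L^2(P)$ and $L^2(Q_0)$. Then $\operatorname{trace}(\Gamma_f\Gamma_g)=\|C\|^2\le n^{-2}$.

Let $H_f$ and $H_g$ be the spectral projections of $\Gamma_f$ and $\Gamma_g$ for the interval $[0,1/n]$. Thus $I-H_f\preceq n\Gamma_f$ and $I-H_g\preceq n\Gamma_g$. The identity $I=(I-H_f)+H_f(I-H_g)+H_fH_g$ expresses $C$ as the sum of the cross-covariances of three Gaussian pairs:
$$
\big(\mathsf F\gamma,\ \mathsf G(I-H_f)\gamma\big),\qquad \big(\mathsf FH_f(I-H_g)\gamma,\ \mathsf G\gamma\big),\qquad \big(\mathsf FH_f\gamma,\ \mathsf GH_g\gamma\big).
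$$
By the type condition and Anderson's inequality, each of the six components has mean squared gauge at most $\kappa^2$.

For the first two pairs, both $\mathbb E\|\mathsf G(I-H_f)\gamma\|^2_{Q_0}$ and $\mathbb E\|\mathsf FH_f(I-H_g)\gamma\|_P^2$ are at most $n\operatorname{trace}(\Gamma_f\Gamma_g)\le1/n$. By (15) and Cauchy–Schwarz, each pair contributes at most $2\kappa^2V_1$ to $\operatorname{tr}C$.

The third pair is a $\sqrt{2/n}$-Lipschitz function of $\gamma$. Its cross-covariance has squared norm $\operatorname{trace}(H_f\Gamma_fH_f\,H_g\Gamma_gH_g)\le n^{-2}$. Divide the pair by $R=c\kappa\sqrt{\log n}$, with $c$ large. Gaussian concentration of the two gauges shows that the rescaled pair satisfies the hypotheses of Lemma 4. So the third pair contributes at most $cR^2(V_2+n^{-2})$. ∎

## 5 Discussion

For a linear functional on a convex class, the hardest subproblem is described by two points. For the bilinear functionals studied here, one additional object suffices: the cross-covariance of a prior that the data cannot resolve. Three questions remain open.

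- **Unknown labelled design.** When $P$ is also unknown, the density is no longer linear in the parameters. The results of [AL26, HL26] suggest that second moments will not suffice in that case.
- **Computation.** The estimator of Theorem 2 comes from a minimax argument and is not an efficient algorithm. It would be useful to identify the classes, beyond type 2, for which the risk is attainable in polynomial time.
- **Logarithmic factors.** The exponents in Corollary 1 have not been optimized. We do not know whether some variant of condition (1) gives the risk up to constants.

## A Proofs for the examples

### A.1 Proof of Corollary 2

Let $r$ be the claimed rate, and put $d=d_x+d_a$.

**First-order term.** Smooth $f$ in the action variable with a higher-order kernel of bandwidth $h$. This gives $|\int f\,dQ_g|\le c(h^\beta+h^{-d_a/2}\|f\|_P)$. A bump in the action variable shows that the bound is sharp. The second supremum in $V_1$ is at most $n^{-1/2}$. Hence $V_1$ has order $n^{-\beta/(2\beta+d_a)}$.

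**Upper bound.** Let $\mathsf P_j$ be the orthogonal projection onto piecewise polynomials in the state, of degree $\lceil\alpha\vee\beta\rceil$, on the dyadic grid of mesh $2^{-j}$. Set $\mathsf P_{-1}=0$. Choose $J$ so that $2^{-J(\alpha+\beta)}$ has order $r$, and put $h_j=(r2^{j\alpha})^{1/\beta}$. Let $f_j(x)$ be the kernel average of $f(x,\cdot)$ at $a_0$ with bandwidth of order $h_j$. Define $B$ by
$$
\langle B,f\otimes g\rangle=\frac12\sum_{j=0}^J\int f_j\,(\mathsf P_j-\mathsf P_{j-1})g\,dx .
$$
On $\mathcal F\times\mathcal G$, this differs from $\int fg\,dQ_0$ by at most
$$
c\sum_{j\le J}2^{-j\alpha}h_j^\beta+c\,2^{-J(\alpha+\beta)}\le cr\log n .
$$
Also $\|B\|\le c\sum_j2^{jd_x/2}h_j^{-d_a/2}$. The terms of this sum form a geometric sequence. Its end terms have orders $r^{-d_a/(2\beta)}$ and $r^{-d/(2\alpha+2\beta)}$, and both are at most $cnr$. Thus $\bar V_2\le cr\log n$, and Theorem 3(a) gives the upper bound.

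**Lower bound.** Choose $h$ with $h^{\alpha+\beta+d/2}=1/n$. Take on the order of $h^{-d_x}$ disjoint smooth mean-zero bumps $\varphi_i(x)$ of width $h$ and unit height. Take one more smooth bump $\chi(a)$ of width $h$ with $\chi(a_0)=1$. Put $g_i=ch^\alpha\varphi_i$ and $f_i=ch^\beta\varphi_i\chi$, with $c$ small.

The combinations of these functions with coefficients in $[-1,1]$ form subclasses of $\mathcal G$ and $\mathcal F$. They have type 2 with constant of order $\sqrt{\log n}$. Averaging over common random signs shows that $C=\sum_if_i\otimes g_i$ lies in the convex hull of their products. It has $\|C\|\le1/n$ and trace of order $h^{\alpha+\beta}$. Theorems 3(b) and 1, applied to the subclasses, give the second term of the rate. ∎

### A.2 Proof of Corollary 3

Cauchy–Schwarz gives $V_1\le cn^{-1/2}$. The choices $f=\phi_1/(2\Lambda)$, $g'=f/\sqrt n$ and $g''=0$ are admissible because $n\le p\le s^2$. They give $V_1\approx n^{-1/2}$. By Corollary 1, it remains to evaluate $V_2$.

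**Upper bound.** In dimension $p$ we have $|\operatorname{tr}C|\le\sqrt p\,\|C\|$, so $V_2\le\sqrt p/n$.

Now suppose that the bases are incoherent. Let $x$ and $y$ be the coefficient vectors of $\sqrt n\tilde f$ and $\sqrt n\tilde g$ under a hidden prior, and let $X$ be one of their coordinates. Following [AS94], apply (1) to $e^{tX/2}$ by polynomial approximation. This gives
$$
(2-e^{t^2/4})\,\mathbb Ee^{tX}\le(\mathbb Ee^{tX/2})^2 .
$$
Iterating from $t=\pm1$ and using $\mathbb EX=0$ yields $\mathbb Ee^{\pm X}\le c$. Therefore $\mathbb E\|x\|_\infty^2$ and $\mathbb E\|y\|_\infty^2$ are at most $c\log^2n$.

Since $\|x\|_1\le2s$, the vector $x/(\|x\|_\infty+2)$ is a convex combination of $s$-sparse sign vectors. The same holds for $y$. Incoherence gives
$$
|x^\top\mathbf My|\le(\|x\|_\infty+2)(\|y\|_\infty+2)\,\Lambda s\sqrt{s/p}.
$$
Taking expectations, we find $V_2\le c\Lambda s^{3/2}\log^2n/(n\sqrt p)$.

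**Lower bound for incoherent bases.** Let $\gamma,\gamma'\in\mathbb R^p$ be independent standard Gaussian vectors. Choose $t\ge0$ with $\mathbb P(|\gamma_1|>t)=s/p$, and let $\eta$ denote coordinatewise soft thresholding at $t$. With $R$ a large constant multiple of $\Lambda\log n$ and $\zeta=\sqrt{p/s}/R$, define
$$
x=\eta(\gamma),\quad z=\mathbf M^\top x,\quad y=\eta(\gamma'+\zeta z),\quad \Phi=\frac1{R\sqrt n}\Big(\sum_jx_j\phi_j,\ \sum_jy_j\psi_j\Big).
$$
The function $\bar\eta(w)=\mathbb E\,\eta(\gamma_1+w)$ is odd, with derivative $\mathbb P(|\gamma_1+w|>t)$. This derivative is always at least $s/p$. By the Mills ratio bounds, it is at most $cs/p$ for $|w|\le1/(1+t)$. The same bounds show that $v=\mathbb Ex_1^2$ satisfies $cs/(p\log n)\le v\le s/p$.

We verify the hypotheses of Lemma 4. Each event below fails with probability at most $n^{-A}$, where the constant $A$ can be as large as we like. All variables have moments polynomial in $n$, so these failures are negligible in expectations. We repeatedly use one fact. An odd function that is $a$-Lipschitz on a symmetric event has an odd $a$-Lipschitz extension. By Gaussian concentration, it is then at most $ca\sqrt{\log n}$ in absolute value on that event, outside a negligible set.

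1. By Chernoff's bound, $x$ is $2s$-sparse.
2. On that event each $z_j$ is $2\Lambda\sqrt{s/p}$-Lipschitz. Hence $\zeta\|z\|_\infty\le1/(1+t)$.
3. Given such an $x$, Chernoff's bound shows that $y$ is $cs$-sparse.
4. At two points where both vectors are sparse, the difference of the vectors $y$ involves only a submatrix of $\mathbf M$ of size at most $cs$. Since $\zeta\Lambda\sqrt{s/p}\le1$, the map $(x,y)$ is $c$-Lipschitz on this event.
5. Consequently, all coordinates of $x$ and $y$ are at most $c\sqrt{\log n}$. All values of $\sum_jx_j\phi_j$ and $\sum_jy_j\psi_j$ are at most $c\Lambda\sqrt{s\log n}$.

Since $s\le n$, the map $\Phi$ is $n^{-1/2}$-Lipschitz and takes values in $\mathcal F\times\mathcal G$ outside a negligible set. So Lemma 4 applies.

We have $\mathbb E[y\mid x]=\bar\eta(\zeta z)$ and $\mathbb E\|z\|_2^2=pv$. Therefore
$$
R^2n\operatorname{tr}C=\mathbb E\,z^\top\bar\eta(\zeta z)\ge s\zeta v .
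$$
The coordinates of $x$ are orthogonal with variance $v$, so Bessel's inequality gives
$$
R^2n\|C\|\le\big\{v\,\mathbb E\|\bar\eta(\zeta z)\|_2^2\big\}^{1/2}\le c\,s^{3/2}/p .
$$
By Lemma 4, up to logarithmic factors $V_2$ is at least
$$
\frac{s^{3/2}/(n\sqrt p)}{1+s^{3/2}/p}\;\approx\;\frac1n\min\Big\{\frac{s^{3/2}}{\sqrt p},\ \sqrt p\Big\}.
$$

**Lower bound for equal bases.** Take $y=x$ in the same construction. Items 1 and 5 hold without incoherence. Now $R^2n\operatorname{tr}C=pv$ and $R^2n\|C\|=\sqrt p\,v$. Since $\sqrt p\le s$, Lemma 4 gives $V_2\approx\sqrt p/n$. ∎
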